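\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Arbitrarily weak, suitably placed synapses can seed a small synchronized cluster in a slowly learning network of phase oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the Kuramoto model with Hebbian learning, Niyogi and English concluded that a slowly learning network needs sufficiently strong pre-existing synapses in order to develop. We show that there is no positive threshold on the strength of individual synapses if their placement may be chosen. Fix $\delta>0$ and a bounded, symmetric, unimodal frequency density that is continuous at its peak. Without learning, an undirected wiring with weights at most $\delta$, chosen from the frequencies, keeps a positive fraction of a large network locked forever, provided that this fraction starts nearly in phase. With sufficiently slow learning and random initial phases, a directed wiring with weights at most $\delta$, chosen from the frequencies and phases, makes a positive fraction learn all-to-all couplings and keep them for any prescribed number of learning times. This is impossible when $\delta=0$. For every learning enhancement above the critical value, we also construct a unimodal density, depending on $\delta$, for which the learned cluster is permanent. The fractions are very small, but they do not depend on the size of the network or on the learning rate.
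\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Populations of neurons can fire in synchrony although their natural firing rates differ. In the Kuramoto model of such a population, synchrony appears when the common coupling strength exceeds a critical value $K_c$ \cite{Kuramoto,Strogatz}. Hebbian learning adds a feedback, since oscillators that move together strengthen their connections. Seliger, Young and Tsimring \cite{Seliger} observed that a temporary external drive can use this feedback to write a lasting cluster. The locked states of the Hebbian model were analyzed in \cite{Bronski}, and a continuum limit of a related model in \cite{Cestnik}.

Niyogi and English \cite{NE} asked whether a network can develop without such a drive. From estimates and simulations with uniform initial couplings, they concluded that slow learning requires sufficiently strong pre-existing synapses, and they placed the threshold at $K_c$. They also found that the resulting cluster survives only if the learning enhancement $\alpha$ exceeds $\alpha_c=2K_c$. We ask how far the requirement on the pre-existing synapses can be lowered.

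Known results suggest that it cannot be lowered at all. For uniform coupling and Gaussian frequencies, incoherence is globally stable in the continuum limit up to $K_c$ \cite{Dietert}. On dense graphs chosen independently of the frequencies, incoherence is linearly stable when all weights lie between zero and a number below $K_c$ \cite{Chiba}. Matching the graph to the frequencies is known to help \cite{Brede,Skardal}, and the threshold can vanish when the degree distribution has a heavy tail \cite{Ichinomiya}. The closest result we know is due to Mikaberidze and Taylor \cite{MT}. They bound the \emph{total} weight, and they remove the threshold by concentrating that weight on selected edges. We bound \emph{every} weight, which rules out such concentration.

We show that the threshold can nevertheless be lowered to any positive number. The effect comes from oscillators that never lock. An oscillator of large frequency $\omega$ in a constant complex field $D$ has mean position approximately $\ii D/(2\omega)$. In Kuramoto's analysis these responses cancel between positive and negative frequencies \cite{Strogatz}. A wiring that distinguishes the two signs collects the sum $\int g(\omega)\,d\omega/\omega$ instead, where $g$ is the frequency density. This sum diverges logarithmically at the peak of $g$, so it can outweigh any small coupling. The same kind of logarithm produces Cooper pairs at arbitrarily weak attraction \cite{Cooper}, and locking through unlocked intermediaries is known as remote synchronization \cite{Bergner}. The main work is to control the intermediaries for unlimited times, including the times at which they happen to align.

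Our wirings are tailored to the sample, and the clusters contain a very small fraction of the network. The results therefore do not conflict with the simulations in \cite{NE}.

Section \ref{sec:model} sets up the model, and Sec.~\ref{sec:drift} derives the coupling that drifting oscillators transmit. Section \ref{sec:none} treats undirected networks without learning. Section \ref{sec:slow} treats directed wirings over a prescribed number of learning times, and shows that zero synapses do not suffice there. Both sections cover Gaussian frequencies. In Sec.~\ref{sec:self} we obtain a permanent cluster for every $\alpha>\alpha_c$ and a specially chosen density. Section \ref{sec:conclusion} lists what remains open.

\section{The Model}
\label{sec:model}

The model of \cite{NE} is
\begin{equation}\label{eq:model}
\dot\phi_i=\omega_i+\frac1N\sum_{j=1}^N K_{ij}\sin(\phi_j-\phi_i),\qquad
\dot K_{ij}=\epsilon\,[\alpha\cos(\phi_i-\phi_j)-K_{ij}],
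\end{equation}
with learning rate $\epsilon\ge0$ and learning enhancement $\alpha>0$. We regard the phases as real numbers. We call $W=K(0)$ the \emph{wiring}; $W_{ij}$ is the pre-existing synapse from $j$ to $i$. Then
\begin{equation}\label{eq:memory}
K_{ij}=e^{-\epsilon t}W_{ij}+\Lambda_{ij},\qquad
\Lambda_{ij}(t)=\alpha\int_0^t\epsilon e^{-\epsilon(t-s)}\cos(\phi_i(s)-\phi_j(s))\,ds .
\end{equation}
In particular $|\Lambda_{ij}|\le\alpha$ and $|\dot\Lambda_{ij}|\le2\alpha\epsilon$.

A density $g$ is \emph{admissible} if it is bounded, symmetric, nonincreasing in $|\omega|$ and continuous at $0$. With $g_0=g(0)$, the critical values are
\[
K_c=\frac{2}{\pi g_0},\qquad \alpha_c=\frac{4}{\pi g_0}.
\]
The frequencies are drawn independently from $g$. Unless stated otherwise, the initial phases are independent and uniform, and independent of the frequencies. ``With high probability'' and $o(1)$ refer to $N\to\infty$ with everything else fixed.

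The theorems are stated in the units of Eq.~\eqref{eq:model}. In the lemmas and proofs we choose a frequency scale $h$ and measure time in units of $1/h$. This divides $\omega_i$ and $\epsilon$ by $h$, and we keep the same symbols for the rescaled quantities. The couplings and the product $\epsilon t$ are unchanged, and $1/N$ is replaced by
\[
\mu=1/(Nh).
\]
The \emph{mass} of a set $E$ of oscillators is $\mu|E|$. The total mass is $1/h$, and the limiting mass density at frequency $\omega$ is $g(h\omega)$. A set is \emph{$b$-sparse} if, for every interval $J$, its members with frequency in $J$ have mass at most $b(|J|+1)$. By the Glivenko--Cantelli theorem, the whole network is $g_0$-sparse with high probability.

Put $z_j=e^{\ii\phi_j}$. The total force on oscillator $i$, and the learned force exerted on it by a set $E$, are
\[
f_i=\dot\phi_i-\omega_i,\qquad f_i^E=\mu\sum_{j\in E}\Lambda_{ij}\sin(\phi_j-\phi_i).
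\]
We write $f_i^\Lambda$ when $E$ is the whole network.

A \emph{window} is a time interval $[n,n+1]$ with integer $n\ge0$. On a window, $\|y\|$ denotes the $L^2$ norm, and $[y]$ denotes the supremum of $|\int_Jy\,dt|$ over subintervals $J$. Thus $[y]\le\|y\|$. Bounds on these quantities refer to each window under consideration. For $\epsilon\le1$ we have $\sum_{n\ge0}\epsilon e^{-\epsilon n}\le2$, and hence
\begin{equation}\label{eq:avg}
\|y\|\le\rho\ \text{on each window}\quad\Longrightarrow\quad
\int_0^t\epsilon e^{-\epsilon(t-s)}|y(s)|\,ds\le3\rho .
\end{equation}
For vectors and matrices, $|\cdot|$ denotes the maximum norm and its operator norm.

\section{Drifting Oscillators}
\label{sec:drift}

\subsection{Bounds on fluctuations}

Oscillators with spread frequencies cannot stay aligned for long. The first lemma makes this precise. It is a version of the large sieve inequality \cite{Montgomery} for perturbed exponentials.

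\begin{lemma}\label{lem:sieve}
Let $S$ be $b$-sparse, and suppose that $\|f_j\|\le u$ on a window $I$ for all $j\in S$. Put $\lambda=8b(u+2)$. Then for all complex constants $a_j$ and all $y\in L^2(I)$,
\[
\Big\|\mu\sum_{j\in S}a_jz_j\Big\|^2\le\lambda\,\mu\sum_{j\in S}|a_j|^2,\qquad
\mu\sum_{j\in S}\Big|\int_Iz_j\,y\,dt\Big|^2\le\lambda\|y\|^2 .
\]
\end{lemma}

\begin{proof}
Let $w=u+2$. Define $y_j=z_j$ on $I$. Outside $I$, put $y_j(t)=z_j(t_e)e^{\ii\omega_j(t-t_e)-w|t-t_e|}$, where $t_e$ is the nearer endpoint. By Plancherel's theorem,
\[
\int\big(w^2+(k-\omega_j)^2\big)|\hat y_j(k)|^2dk
=\int\big(w^2|y_j|^2+|\dot y_j-\ii\omega_jy_j|^2\big)dt
\le w^2+u^2+2w\le2w^2 .
\]
Applying sparseness to the level sets of the summand gives, for every $k$,
\[
\mu\sum_{j\in S}\frac1{w^2+(k-\omega_j)^2}\le b\Big(\frac\pi w+\frac1{w^2}\Big)\le\frac{4b}{w}.
\]
Apply the Cauchy--Schwarz inequality with these weights to $\mu\sum a_j\hat y_j(k)$, and integrate over $k$. This proves the first inequality. The second is its dual.
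\end{proof}

\begin{lemma}\label{lem:learned}
Let $S$ be $b$-sparse and $\epsilon\le\min(1,h)$. Suppose that $|f_j-f_j^S|\le f_*$ at all times for all $j\in S$. Put $\beta=8\alpha b$ and $q=(f_*+2\alpha+2)^{1/2}$. Then every oscillator $i$ of the network satisfies, on the window $[n,n+1]$,
\begin{equation}\label{eq:growth}
\mu\sum_{j\in S}\Lambda_{ij}(n)^2\le\frac{q^2e^{2\beta\epsilon n}}{8b},\qquad
\|f_i^S\|\le q^2e^{2\beta\epsilon n}+2\alpha .
\end{equation}
If $\beta\le1/4$, then on every window
\begin{equation}\label{eq:thin}
\|f_i^S\|\le8\beta q^2+2\alpha\epsilon/h .
\end{equation}
\end{lemma}

\begin{proof}
Let $v_n=(2+\max_{j\in S}\|f_j\|)^{1/2}$, with the norm taken on $[n,n+1]$, and let $s_n=\sum_{k<n}\epsilon e^{-\epsilon(n-1-k)}v_k$. Split the integral in Eq.~\eqref{eq:memory} into windows. The second inequality of Lemma \ref{lem:sieve} and the triangle inequality give
\[
\Big(\mu\sum_{j\in S}\Lambda_{ij}(n)^2\Big)^{1/2}\le\alpha\sqrt{8b}\,s_n .
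\]
Within a window $\Lambda_{ij}$ changes by at most $2\alpha\epsilon$. The first inequality of Lemma \ref{lem:sieve} therefore gives
\[
\|f_i^S\|\le\beta s_nv_n+2\alpha\epsilon/h .
\]
Taking $i\in S$, we find $v_n^2\le\beta s_nv_n+q^2$, so $v_n\le\beta s_n+q$. Since $s_{n+1}\le s_n+\epsilon v_n$, induction gives $\beta s_n+q\le qe^{\beta\epsilon n}$, and Eq.~\eqref{eq:growth} follows. If $\beta\le1/4$, use $s_n\le2\max_{k<n}v_k$ instead. Induction then gives $v_n\le2q$ and $s_n\le4q$, which proves Eq.~\eqref{eq:thin}.
\end{proof}

\subsection{The transmitted coupling}

Let $L\ge2$ be an integer. Let $B$ be a set of oscillators with $|\omega_i|\le1$, and let $S$ be its complement. Let $H\subset S$ be a set of \emph{helpers} with $L^4\le|\omega_j|<2^LL^4$. We divide the helpers into $L$ shells,
\[
H_l=\{j\in H:\nu_l\le|\omega_j|<2\nu_l\},\qquad \nu_l=2^{l-1}L^4,\qquad 1\le l\le L .
\]
The helpers will have density of order $1/L$. Each shell then transmits a coupling of order $1/L$ and causes an error of order $1/L^2$. After summing over the shells, the coupling remains and the error tends to zero.

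\begin{lemma}\label{lem:main}
Let $W$ have entries in $[0,\delta]$ and vanish outside $B\times B$, $B\times H$ and $H\times B$. Suppose that the network is $C_0$-sparse, that $H$ is $(C_0/L)$-sparse, and that $h\le1$ and $\epsilon\le h/L$. Suppose that $\|f_i^\Lambda\|\le C_0$ for all oscillators on an initial sequence of windows, finite or infinite.

Then on these windows there are functions $x_i$, $i\in B$, such that
\begin{equation}\label{eq:reduced}
\dot x_i=\omega_i+f_i^\Lambda+\mu\sum_{k\in B}\Big[e^{-\epsilon t}W_{ik}\sin(x_k-x_i)+e^{-2\epsilon t}V_{ik}\cos(x_k-x_i)\Big]+e_i,
\qquad V_{ik}=\mu\sum_{j\in H}\frac{W_{ij}W_{jk}}{2\omega_j},
\end{equation}
and
\begin{equation}\label{eq:errors}
[e_i]\le C_*/L,\qquad \|\phi_i-x_i\|\le C_*/L,\qquad |\phi_i-x_i|\le C_* .
\end{equation}
The constant $C_*$ depends only on $C_0,\alpha,\delta$. Moreover,
\begin{equation}\label{eq:offset}
|\phi_i(0)-x_i(0)|\le\sum_{l=1}^L\Big|\mu\sum_{j\in H_l}W_{ij}\frac{z_j(0)}{\omega_j}\Big| .
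\end{equation}
\end{lemma}

\begin{proof}
Constants $C$ in this proof depend only on $C_0,\alpha,\delta$. The set $B$ has mass at most $3C_0$, so $\|f_j\|\le C$ for every $j\in S$.

\emph{Step 1: removing the fast rotation.} Fix $i\in B$ and define
\[
E_l=e^{-\epsilon t}\mu\sum_{j\in H_l}W_{ij}z_j,\qquad
\Psi_l=e^{-\epsilon t}\mu\sum_{j\in H_l}W_{ij}\frac{z_j}{\ii\omega_j}.
\]
Since $\dot z_j=\ii(\omega_j+f_j)z_j$,
\begin{equation}\label{eq:R}
R_l:=E_l-\dot\Psi_l=\epsilon\Psi_l-e^{-\epsilon t}\mu\sum_{j\in H_l}W_{ij}\frac{f_jz_j}{\omega_j}.
\end{equation}
The mass of $H_l$ is at most $C\nu_l/L$, and Lemma \ref{lem:sieve} applies to $H$ with $\lambda\le C/L$. Hence
\begin{equation}\label{eq:shell}
|\Psi_l|\le\frac CL,\qquad \|\Psi_l\|\le\frac{C}{L\sqrt{\nu_l}},\qquad
\|E_l\|\le\frac{C\sqrt{\nu_l}}{L},\qquad \|R_l\|\le\frac CL .
\end{equation}
Put
\[
\Phi_l=\sum_{k\le l}E_k+\sum_{k>l}R_k,\qquad
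\sigma=\omega_i+f_i^\Lambda+e^{-\epsilon t}\mu\sum_{k\in B}W_{ik}\sin(\phi_k-\phi_i).
\]
Then $\dot\phi_i=\sigma+\im(\Phi_Le^{-\ii\phi_i})$. Because $\sqrt{\nu_l}\ge L$, each of $\|\sigma\|$, $\|\Phi_l\|$ and $\|\Phi_{l-1}\|$ is at most $C\sqrt{\nu_l}/L$.

We make the usual change of variables of averaging theory \cite{SVM} once for each shell, starting with the fastest:
\[
u_L=\phi_i,\qquad u_{l-1}=u_l-\im(\Psi_le^{-\ii u_l}),\qquad x_i=u_0 .
\]
Let $r_l=\dot u_l-\sigma-\im(\Phi_le^{-\ii u_l})$, so that $r_L=0$. Differentiating and using $\Phi_{l-1}=\Phi_l-\dot\Psi_l$ gives
\[
r_{l-1}=r_l+\im\big(\Phi_{l-1}(e^{-\ii u_l}-e^{-\ii u_{l-1}})\big)+\re(\Psi_le^{-\ii u_l})\,\dot u_l .
\]
Therefore
\[
|r_{l-1}|\le(1+|\Psi_l|)|r_l|+|\Psi_l|\big(|\sigma|+|\Phi_l|+|\Phi_{l-1}|\big).
\]
Integrating over a window and using Cauchy--Schwarz yields
\[
\int|r_{l-1}|\le(1+C/L)\int|r_l|+C/L^2 .
\]
After $L$ steps we have
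\begin{equation}\label{eq:step1}
\dot x_i=\sigma+\im(\Phi_0e^{-\ii x_i})+r_0,\qquad \int|r_0|\le C/L,\qquad \int|\dot x_i|\le C,
\end{equation}
where the last bound uses $\|\sigma\|+\|\Phi_0\|\le C$. Also $|\phi_i-x_i|\le\sum_l|\Psi_l|$. This gives Eq.~\eqref{eq:offset} and the last two bounds in Eq.~\eqref{eq:errors}.

\emph{Step 2: the mean response of a helper.} Suppose that $\int|\dot\theta-\Delta|\le C$ on a window, where $\Delta\ne0$ is constant, and that a function $a$ has supremum and total variation at most $C$ there. Integrating the identity $\Delta e^{\ii\theta}=-\ii\frac{d}{dt}e^{\ii\theta}-(\dot\theta-\Delta)e^{\ii\theta}$ against $a$ gives
\begin{equation}\label{eq:osc}
[ae^{\ii\theta}]\le C/|\Delta| .
\end{equation}
Applying this window by window in Eq.~\eqref{eq:memory}, we obtain
\begin{equation}\label{eq:envelope}
|\Lambda_{jk}|\le\frac{C}{|\omega_j-\omega_k|}\quad(j,k\in S),\qquad
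|\Lambda_{jk}|\le\frac CL\quad(j\in H,\ k\in B).
\end{equation}
For the second bound, first replace $\phi_k$ by $x_k$ using Eq.~\eqref{eq:avg}, and then take $\Delta=\omega_j$.

Fix $j\in H$ and put $D_j=e^{-\epsilon t}\mu\sum_{k\in B}W_{jk}e^{\ii x_k}$. Split $S$ into the near set $S'=\{k\in S:|\omega_k-\omega_j|\le L^2\}$ and the far set $S''=S\setminus S'$. By Eq.~\eqref{eq:envelope} and sparseness, $\mu\sum_{k\in S''}\Lambda_{jk}^2\le C/L^2$. Freeze these coefficients at the start of the window and apply Lemma \ref{lem:sieve}. This gives $\|f_j^{S''}\|\le C/L+2\alpha\epsilon/h\le C/L$. Also $|f_j^B|\le C/L$. Thus, up to an error of norm $C/L$,
\[
f_j=\im(D_je^{-\ii\phi_j})+f_j^{S'} .
\]
Multiplying by $2\ii z_j$, we get, up to an error of the same order,
\[
2\ii f_jz_j=D_j-D_j^*z_j^2+\mu\sum_{k\in S'}\Lambda_{jk}\,(z_k-z_k^*z_j^2),
\]
where $*$ denotes complex conjugation. The terms after $D_j$ rotate with frequencies $2\omega_j$, $\omega_k$ and $2\omega_j-\omega_k$, all of modulus at least $L^4/2$. The mass of $S'$ is at most $CL^2$. Equations \eqref{eq:step1} and \eqref{eq:osc} therefore imply
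\[
\Big[e^{-\epsilon t}\Big(f_jz_j-\frac{D_j}{2\ii}\Big)e^{-\ii x_i}\Big]\le\frac CL .
\]

Insert this into $\Phi_0=\sum_lR_l$, using Eq.~\eqref{eq:R}, $\mu\sum_{j\in H}|\omega_j|^{-1}\le C$ and $\epsilon\sum_l|\Psi_l|\le C/L$. Up to an error $e$ with $[e]\le C/L$,
\[
\im(\Phi_0e^{-\ii x_i})=e^{-\epsilon t}\mu\sum_{j\in H}\frac{W_{ij}}{2\omega_j}\im(\ii D_je^{-\ii x_i})
=e^{-2\epsilon t}\mu\sum_{k\in B}V_{ik}\cos(x_k-x_i).
\]
Finally, replacing $\phi$ by $x$ in the last term of $\sigma$ costs $C/L$. Equation \eqref{eq:step1} now becomes Eq.~\eqref{eq:reduced}.
\end{proof}

All our constructions choose the helpers in the same way. Given a \emph{gain} $\kappa>0$, put $b_H=2\kappa/(L\ln2)$. Select each oscillator with $L^4\le|\omega_j|<2^LL^4$ independently with probability $b_H/g(h\omega_j)$. This requires $g(h\omega)\ge b_H$ on that range. For a fixed admissible $g$, the requirement holds if $L$ is large and $h$ is then small.

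Let $H_+$ and $H_-$ be the helpers of positive and of negative frequency. With high probability $H$ is $b_H$-sparse, and
\begin{equation}\label{eq:gain}
\mu\sum_{j\in H_\pm}\frac1{2\omega_j}=\pm\kappa+o(1).
\end{equation}
In our wirings, $W_{ij}$ depends on a helper $j$ only through the sign of $\omega_j$. Since the helpers have independent uniform phases, the right side of Eq.~\eqref{eq:offset} is $o(1)$, uniformly in $i$. We absorb the $o(1)$ of Eq.~\eqref{eq:gain} into $e_i$. Note that $C_*$ depends on $\kappa$ but not on $L$. We can therefore fix any gain first and make the errors small afterwards.

\subsection{Damping of errors}

Let $p(t)\ge0$ be a locally bounded scalar function. We say that a vector function $r$ has \emph{size} $\rho$, relative to $p$, if $r=r'+r''$ with $|r_i'|\le\rho(1+p)$ and $[r_i'']\le\rho$ for all $i$. Subtracting the mean of the components at most doubles the size.

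\begin{lemma}\label{lem:damp}
Let $A$ act on a subspace on which $|A|\le C_1$ and $|e^{-tA}|\le C_1e^{-ct}$ for $t\ge0$, with $c>0$. Suppose that $\dot y=-(A+p)y+r$ in this subspace for $t\ge t_0$, and that $r$ has size $\rho$, with both parts in the subspace. Then $|y(t)|\le C(|y(t_0)|+\rho)$, where $C$ depends only on $C_1$ and $c$.
\end{lemma}

\begin{proof}
Put $w(s)=\exp(-\int_s^t(c+p))$. The propagator from $s$ to $t$ has norm at most $C_1w(s)$, and its derivative in $s$ has norm at most $C(1+p(s))w(s)$. Moreover, $\int_{t_0}^t(1+p)w\,ds\le C$. This bounds the contribution of $r'$ to the variation of constants formula. For $r''$, integrate by parts on each window. The integral terms obey the same bound, and the boundary terms are dominated by a geometric series.
\end{proof}

We combine this lemma with a standard continuity argument. Suppose that a continuous nondecreasing function $X$ starts below $2C\rho$ and satisfies $X\le C(\rho+X^2)$ as long as $X\le1$, where $C\ge1$. If $4C^2\rho<1$, then $X$ stays below $2C\rho$.

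\section{No Learning}
\label{sec:none}

We begin with $\epsilon=0$, which is the Kuramoto model on a fixed weighted graph. The graph below is obtained by weakening or deleting edges of the complete graph with uniform coupling $\delta$, and $\delta$ may be far below $K_c$.

\begin{theorem}\label{thm:frozen}
Let $g$ be admissible, $\epsilon=0$, and $\delta,\eta>0$. There are $m,\gamma>0$ such that the following holds with high probability. There are a symmetric wiring with entries in $[0,\delta]$ and a set $B$ of at least $mN$ oscillators, both chosen without reference to the phases, with this property. If the initial phases in $B$ are reset to any values in $[0,\gamma]$, then for all $i,k\in B$,
\[
\sup_{t\ge0}|\phi_i-\phi_k|<\infty,\qquad
\limsup_{t\to\infty}\frac1t\int_0^t|\phi_i-\phi_k|^2ds\le\eta .
\]
\end{theorem}

\begin{proof}
Let $B$ consist of all oscillators with rescaled frequency in $[-1,1]$, and let $m_B$ be its mass. Choose helpers with gain $\kappa=9/(8\delta^2g_0)$. Set
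\[
W_{ik}=\delta\quad(i,k\in B),\qquad
W_{ij}=W_{ji}=\frac\delta3\,(2\mp\omega_i)\quad(i\in B,\ j\in H_\pm),
\]
and let all other entries vanish. Since $\Lambda=0$, Lemma \ref{lem:main} applies for all time. By Eq.~\eqref{eq:gain},
\[
V_{ik}=\frac{\kappa\delta^2}{9}\big[(2-\omega_i)(2-\omega_k)-(2+\omega_i)(2+\omega_k)\big]+o(1)
=-\frac{\omega_i+\omega_k}{2g_0}+o(1).
\]
Hence
\[
\omega_i+\mu\sum_{k\in B}V_{ik}=\omega_i\Big(1-\frac{m_B}{2g_0}\Big)+o(1).
\]
The right side is small when $h$ is small. In other words, the helpers cancel the frequency differences within $B$.

Given $\gamma$, take $L$ large, then $h$ small, then $N$ large. Let $y$ be $x$ minus its mean over $B$. Equation \eqref{eq:reduced} becomes
\[
\dot y=-\delta m_B\,y+O(|y|^2)+r,\qquad [r_i]\le\gamma,\qquad |y(0)|\le2\gamma,
\]
with $g_0\le m_B\le3g_0$. The implied constant depends only on $\delta$ and $g_0$. For small $\gamma$, Lemma \ref{lem:damp} and the continuity argument give $|y|\le C\gamma$ for all time. By Eq.~\eqref{eq:errors}, $\phi_i-\phi_k$ is bounded and $\|\phi_i-\phi_k\|\le C\gamma$ on every window. Choose $\gamma$ with $(C\gamma)^2\le\eta$, and take $m=g_0h$.
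\end{proof}

\section{Slow Learning}
\label{sec:slow}

When $\epsilon>0$, the wiring fades and learned forces appear, so a finely balanced cancellation is no longer enough. A directed loop gives a more robust effect. It transmits an attraction that can be made as strong as we wish.

\begin{theorem}\label{thm:slow}
Let $g$ be admissible and $\alpha,\delta,\eta,T>0$. There are $m,\epsilon_0>0$ such that the following holds with high probability. There are a wiring with entries in $\{0,\delta\}$ and a set $P$ of at least $mN$ oscillators, both depending on the frequencies and initial phases, such that for every $\epsilon\in(0,\epsilon_0]$,
\[
\big|K_{ik}(t)-\alpha(1-e^{-\epsilon t})\big|\le\eta\qquad(i,k\in P,\ \ 0\le t\le T/\epsilon).
\]
\end{theorem}

Thus $P$ starts with no internal connections, and it learns them at nearly the greatest speed that the Hebbian rule allows.

\begin{proof}
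Let $\gamma>0$ be small. Among the oscillators with rescaled frequency in $[-1,1]$, let $P$ be those with initial phase in $[0,\gamma]$, and let $Q$ be those with initial phase in $[\pi/2,\pi/2+\gamma]$. Discard $o(N)$ oscillators so that $P$ and $Q$ have the same mass $m_P$. For small $h$ we have $m_P\ge g_0\gamma/4$. Put $B=P\cup Q$, and place all synapses of weight $\delta$ along the loop
\begin{equation}\label{eq:loop}
P\longrightarrow H_+\longrightarrow Q\longrightarrow H_-\longrightarrow P .
\end{equation}

Apply Lemma \ref{lem:learned} to the complement of $B$, with $b=g_0$ and $f_*=3g_0(\alpha+\delta)$. Since $|f_i^B|\le3g_0\alpha$, it gives
\[
1+\|f_i^\Lambda\|\le U
\]
for all oscillators, on all windows that meet $[0,T/\epsilon]$. Here $U$ depends only on $\alpha,\delta,g_0,T$. In particular, it does not depend on the gain.

Choose $\kappa$ so large that
\[
G(t):=\delta^2\kappa\,m_P\,e^{-2\epsilon t}\ge(U/\gamma)^2\qquad(\epsilon t\le T+1).
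\]
Next choose $L$ so that $C_*/L\le\gamma/2$ in Lemma \ref{lem:main}, and then choose $h$ small. Finally require $\epsilon\le h/L$, which means $\epsilon_0=h^2/L$ in the original units.

Up to $o(1)$, the matrix $V$ equals $\delta^2\kappa$ on $Q\times P$, equals $-\delta^2\kappa$ on $P\times Q$, and vanishes elsewhere. Put $y_i=x_i$ on $P$ and $y_i=x_i-\pi/2$ on $Q$. Equation \eqref{eq:reduced} becomes
\begin{equation}\label{eq:pace}
\dot y_i=G\,\big\langle\sin(y_k-y_i)\big\rangle_k+\omega_i+f_i^\Lambda+e_i,\qquad [e_i]\le\gamma,
\end{equation}
where the average is over the group that does not contain $i$.

Let $\Theta$ be the mean of $y$ over $P\cup Q$, and let $v=y-\Theta$. Let $\Pi$ replace each component of a vector by the mean over its group. The two group means of $v$ are opposite, so the first term in Eq.~\eqref{eq:pace} is $-G(v+\Pi v)_i+O(G|v|^2)$. Hence $v-\Pi v$ is damped at rate $G$, and $\Pi v$ at rate $2G$.

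Split $\omega_i+f_i^\Lambda$ according to whether its modulus exceeds $U^2/\gamma$. The small part is at most $\gamma G$, and the large part has $L^1$ norm at most $\gamma$ on each window. This forcing therefore has size $\gamma$. Apply Lemma \ref{lem:damp} with $A=1$, taking $p=G-1$ for $v-\Pi v$ and $p=2G-1$ for $\Pi v$. Since $|v(0)|\le2\gamma$, the continuity argument gives
\begin{equation}\label{eq:v}
|v(t)|\le C\gamma
\end{equation}
on all windows that meet $[0,T/\epsilon]$, with an absolute constant $C$.

By Eq.~\eqref{eq:errors}, $\|\phi_i-\phi_k\|\le C\gamma$ for $i,k\in P$. Since $W_{ik}=0$, Eqs.~\eqref{eq:memory} and \eqref{eq:avg} give $|K_{ik}-\alpha(1-e^{-\epsilon t})|\le C\alpha\gamma$. Choose $\gamma$ so that this is at most $\eta$, and take $m=g_0\gamma h/4$.
\end{proof}

The next bound shows that Theorem \ref{thm:slow} fails for $\delta=0$. It also shows that, for fixed $T$ and small $\eta$, the fraction $m$ must tend to zero with $\delta$.

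\begin{theorem}\label{thm:bound}
Let $g$ be admissible, $0\le\delta\le1$ and $0<\epsilon\le1$. With high probability, for all initial phases and all wirings with $|W_{ij}|\le\delta$,
\[
\max_i\frac1N\sum_jK_{ij}(t)^2\le C\,(\delta+\sqrt\epsilon\,)\,e^{16\alpha g_0\epsilon t}\qquad(t\ge0),
\]
where $C$ depends only on $\alpha$ and $g_0$.
\end{theorem}

\begin{proof}
Take $h=\delta+\sqrt\epsilon$, with $\epsilon$ in the original units. The rescaled learning rate is at most $\sqrt\epsilon\le\min(1,h)$. The wiring exerts a rescaled force of at most $\delta/h\le1$. Apply Lemma \ref{lem:learned} to the whole network with $b=g_0$ and $f_*=1$, and multiply the first bound in Eq.~\eqref{eq:growth} by $h$. On the window $[n,n+1]$ we have $|K_{ij}-\Lambda_{ij}(n)|\le\delta+2\alpha\sqrt\epsilon$, and the claim follows.
\end{proof}

\section{Self-Development}
\label{sec:self}

The cluster of Theorem \ref{thm:slow} is still supported by the remains of the wiring. We now build a cluster that outlives the wiring. The loop \eqref{eq:loop} serves as an internal pacemaker, in the role played by the external drive in \cite{Seliger}. It holds a larger group in place while that group learns, and then it fades away.

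Let $\alpha>\alpha_c$. There is a number $a>1$ with
\begin{equation}\label{eq:a}
a=\frac{\alpha g_0}{2}\int_{-1}^1\sqrt{1-\omega^2/a^2}\,d\omega,
\end{equation}
because the right side is bounded and equals $\alpha/\alpha_c>1$ at $a=1$. For rescaled frequencies $|\omega_i|\le1$, define the target phases
\begin{equation}\label{eq:xi}
\xi_i=\frac\pi4+\frac12\arcsin\frac{\omega_i}{a}\in\Big(0,\frac\pi2\Big).
\end{equation}
They form the locked state of the double-angle Kuramoto model of \cite{NE} for a flat band of frequencies. Note that $\cos(\xi_i-\xi_k)\ge\sqrt{1-a^{-2}}>0$.

\begin{theorem}\label{thm:self}
Let $g_0,\delta,\eta>0$ and $\alpha>4/(\pi g_0)$. There are $h,\epsilon_0>0$ and an admissible density $g$, equal to $g_0$ on $[-h,h]$, such that the following holds with high probability. There are a wiring with entries in $[0,\delta]$ and a set $F$, both depending on the frequencies and initial phases, with these properties. The set $F$ contains at least a fraction $1-\eta$ of the oscillators with $|\omega_i|\le h$, and no others. For every $\epsilon\in(0,\epsilon_0]$ and all $i,k\in F$,
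\[
\sup_{t\ge0}|\phi_i-\phi_k|<\infty,\qquad
\sup_{t\ge0}\big|K_{ik}(t)-\alpha(1-e^{-\epsilon t})\cos(\xi_i-\xi_k)\big|\le\eta,
\]
where $\xi_i$ is given by Eq.~\eqref{eq:xi} with $\omega_i/h$ in place of $\omega_i$.
\end{theorem}

The rest of this section is the proof. It uses one small parameter $\zeta$. The constants $c,C>0$, and those implied by $O(\cdot)$, depend only on $\alpha,\delta,g_0$.

\subsection{The network}

Let $g(h\omega)$ equal $g_0$ for $|\omega|\le1$, equal $\zeta$ for $1<|\omega|\le2^LL^4$, and vanish elsewhere. Normalization determines $h$, and $h\le1$ for large $L$.

Form $P$, $Q$ and the loop \eqref{eq:loop} as in Sec.~\ref{sec:slow}, with $\gamma=\zeta^2$. Let $F$ consist of the other oscillators with $|\omega_i|\le1$ whose initial phase lies at distance at least $\zeta$ from $\xi_i+\pi$ on the circle. Put $B=P\cup Q\cup F$. For $i\in F$ add the synapses
\[
W_{ij}=\delta\chi\sin\xi_i\quad(j\in H_+),\qquad W_{ij}=\delta\chi\cos\xi_i\quad(j\in H_-),
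\]
where $\chi\in(0,1]$ is fixed below. No pre-existing synapse leaves $F$.

The complement $S$ of $B$ is $C\zeta$-sparse with high probability. We will take $L\ge1/\gamma$ and $\epsilon\le h/L$. For small $\zeta$, Eq.~\eqref{eq:thin} then gives, for every oscillator and \emph{on all windows},
\begin{equation}\label{eq:S}
\|f_i^S\|\le C\zeta,\qquad \|f_i^\Lambda\|\le C .
\end{equation}
This is where we use the low density outside the peak.

Put $T=\frac76\ln(1/\zeta)$. Choose $\kappa$ as in Sec.~\ref{sec:slow} for this $T$, and also so large that $G(0)\ge\zeta^{-2}$. Choose $\chi$ so that
\[
p(t):=\chi G(t)=\zeta^{-2}e^{-2\epsilon t}.
\]
At time $t_1=T/\epsilon$ we have $p(t_1)=\zeta^{1/3}$. Finally take $L$ so large that $b_H\le\zeta$ and $C_*/L\le\gamma/2$.

By Eq.~\eqref{eq:S}, Lemma \ref{lem:main} applies for all time. Equation \eqref{eq:pace} is unchanged, so Eq.~\eqref{eq:v} holds up to $t_1$. For $i\in F$, the term of Eq.~\eqref{eq:reduced} that contains $V$ is
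\begin{equation}\label{eq:pin}
p\,\Big(\sin\xi_i\,\big\langle\cos(x_k-x_i)\big\rangle_{k\in P}-\cos\xi_i\,\big\langle\cos(x_k-x_i)\big\rangle_{k\in Q}\Big).
\end{equation}
Its modulus is always at most $2p$. For $t\le t_1$ it equals
\[
-p\sin d_i+O(p\gamma),\qquad\text{where }d_i=x_i-\xi_i-\Theta .
\]

\subsection{Stability of the target}

Sums in this subsection run over $F$. Put $\theta_{ik}=\xi_k-\xi_i$, and define the symmetric Laplacians
\[
(A_cy)_i=\alpha\mu\sum_k\cos^2\theta_{ik}\,(y_i-y_k),\qquad
(A_sy)_i=\alpha\mu\sum_k\sin^2\theta_{ik}\,(y_i-y_k).
\]
Let $s_i=\omega_i/a$ and $c_i=\sqrt{1-s_i^2}\ge c$. The set $F$ misses only a mass $O(\zeta)$ of the band. By Eq.~\eqref{eq:a} and the law of large numbers,
\begin{equation}\label{eq:sums}
\mu\sum_kc_k=\frac{2a}\alpha+O(\zeta),\qquad \mu\sum_ks_k=O(\zeta),\qquad
\mu\sum_k\Big(c_k-\frac{s_k^2}{c_k}\Big)=2g_0\sqrt{1-a^{-2}}+O(\zeta).
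\end{equation}
The last integral is evaluated by substituting $\omega=a\sin\psi$. Since $\sin2\theta_{ik}=s_kc_i-c_ks_i$, the target is an approximate equilibrium:
\begin{equation}\label{eq:equil}
\omega_i+\frac\alpha2\,\mu\sum_k\sin2\theta_{ik}=O(\zeta).
\end{equation}

The linear stability of such locked states is known \cite{MS,Bronski}. We need a form that is uniform in $N$, in $\epsilon$ and in the pinning strength. For $t\ge1$ write
\[
\bar y(t)=\int_1^t\epsilon e^{-\epsilon(t-s)}y(s)\,ds .
\]

\begin{lemma}\label{lem:core}
Let $\zeta$ and $\epsilon$ be small, and let $\tilde p(t)\ge0$ be locally bounded. Suppose that $y$ has mean zero and satisfies
\[
\dot y=-(A_c+\tilde p)y+A_s\bar y+r
\]
on $[1,t_*]$, where $r$ has size $\rho$ relative to $\tilde p$. Then $\sup_{[1,t_*]}|y|\le C(|y(1)|+\rho)$.
\end{lemma}

\begin{proof}
We use the inner product $(w,w')=\mu\sum w_iw_i'$. Given $w$ of mean zero, add a constant to obtain $\tilde w$ with $\sum c_i\tilde w_i=0$. This does not change the quadratic forms of $A_c$ and $A_s$, and it does not decrease $(w,w)$. Since $\cos2\theta_{ik}=c_ic_k+s_is_k$,
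\[
\alpha^{-1}\big(w,(A_c-A_s)w\big)
=\Big(\mu\sum c_k\Big)\mu\sum c_i\tilde w_i^2+\Big(\mu\sum s_k\Big)\mu\sum s_i\tilde w_i^2-\Big(\mu\sum s_i\tilde w_i\Big)^2 .
\]
The last square is at most $(\mu\sum s_k^2/c_k)\,\mu\sum c_i\tilde w_i^2$. By Eq.~\eqref{eq:sums}, $A_c-A_s\ge c$ on vectors of mean zero. Since $A_c\le C$, we get $0\le A_s\le\vartheta A_c$ with a constant $\vartheta<1$.

All the weights of $A_c$ are at least $c\mu$. Hence $e^{-tA_c}$ contracts the difference between the largest and smallest components exponentially, and Lemma \ref{lem:damp} applies on vectors of mean zero. Put $X=\sup|y|$ and $\rho_1=|y(1)|+\rho+\epsilon X$. Since $|\bar y(t)-\bar y(s)|\le2\epsilon X|t-s|$, variation of constants gives
\[
y(t)=\Gamma_tA_s\bar y(t)+O(\rho_1),\qquad \Gamma_t=\int_1^te^{-\int_s^t\tilde p}\,e^{-(t-s)A_c}\,ds .
\]
The operator $\Gamma_t$ commutes with $A_c$, and $0\le\Gamma_tA_c\le1$. So $\Gamma_tA_s$ has norm at most $\vartheta$ with respect to $(w,A_cw)^{1/2}$. Let $Z$ be the supremum of this norm of $y$. Then $Z\le\vartheta Z+C\rho_1$, and hence $Z\le C\rho_1$.

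To return to the maximum norm, write
\[
\dot y_i=-(a_i+\tilde p)y_i+b_i\bar y_i+O(Z)+r_i,\qquad
a_i=\alpha\mu\sum_k\cos^2\theta_{ik},\qquad b_i=\alpha\mu\sum_k\sin^2\theta_{ik}.
\]
By Eq.~\eqref{eq:sums}, $a_i-b_i=2ac_i+O(\zeta)\ge c$, so $b_i/a_i\le1-c$. Variation of constants and Lemma \ref{lem:damp} give $X\le(1-c)X+C\rho_1$. For small $\epsilon$ the term $\epsilon X$ in $\rho_1$ can be absorbed, which proves the lemma.
\end{proof}

\subsection{Capture, learning and release}

\emph{Capture, $0\le t\le1$.} Choose the representatives of the initial phases so that $|d_i(0)|\le\pi-\zeta+O(\gamma)$ for $i\in F$. On this window all learned forces are at most $\alpha\epsilon/h=O(\gamma)$, and $p\ge\zeta^{-2}/2$. The sine terms cancel when Eq.~\eqref{eq:pace} is averaged over $P\cup Q$. Thus
\[
\dot d_i=-p\sin d_i+O(1+p\gamma)+\tilde e_i,\qquad [\tilde e_i]\le C\gamma .
\]
The function $\tilde d_i=d_i-\int_0^t\tilde e_i$ therefore satisfies $\frac{d}{dt}\tilde d_i=-p\,(\sin\tilde d_i+O(\zeta^2))$. Whenever $\zeta\le|\tilde d_i|\le\pi-\zeta/2$, its modulus decreases at a speed of at least $c/\zeta$. For small $\zeta$ it follows that $|d(1)|\le2\zeta$.

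\emph{Learning, $1\le t\le t_1$.} Let $M$ be the mean of $d$ over $F$, and let $y=d-M$. Note that $y$ is also $x-\xi$ minus its mean, so it does not involve $\Theta$. Let $X(t)$ and $Y(t)$ be the suprema of $|y|$ and $|d|$ over $[1,t]$.

By Eqs.~\eqref{eq:errors} and \eqref{eq:avg}, we may replace $\phi$ by $x$ in the learned couplings and forces within $B$. The cost is $O(\gamma)$ in each coupling and $O(\gamma)$ in the norm of each force. The first window contributes only $O(\epsilon)$ to the couplings. Taylor expansion therefore gives, for $i,k\in F$ and all $t\ge1$ with $X\le1$,
\[
\Lambda_{ik}=\alpha\cos\theta_{ik}-\alpha\sin\theta_{ik}\,(\bar y_k-\bar y_i)+O(\zeta+e^{-\epsilon t}+X^2).
\]
The set $P\cup Q$ has mass $O(\gamma)$. Using Eqs.~\eqref{eq:S} and \eqref{eq:equil}, we obtain
\begin{equation}\label{eq:lin}
\omega_i+f_i^\Lambda=-(A_cy)_i+(A_s\bar y)_i+O(e^{-\epsilon t}+X^2)+r_i,\qquad [r_i]\le C\zeta .
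\end{equation}
Our choice of $p$ ensures that $e^{-\epsilon t}\le\zeta(1+p)$. So the pinning compensates for the couplings that have not yet been learned. As long as $t\le t_1$ and $Y\le1/2$, it follows that
\begin{equation}\label{eq:yM}
\dot y=-(A_c+p)y+A_s\bar y+r,\qquad \dot M=-pM-\dot\Theta+r_M,
\end{equation}
where $r$ and $r_M$ have size $C(\zeta+Y^2)$ relative to $p$.

The pacemaker also learns connections with $F$, so we must compute $\dot\Theta$. Average Eq.~\eqref{eq:pace} over $P\cup Q$. The sine terms cancel, and the mean frequency is $o(1)$. Up to an error of size $C\zeta$, only the learned force from $F$ remains. Put $\psi_k=\xi_k+d_k$. By Eq.~\eqref{eq:v}, the phase of $k\in F$ relative to $P$ is $\psi_k+O(\gamma)$, and relative to $Q$ it is $\psi_k-\pi/2+O(\gamma)$. Hence, up to an error of size $C\zeta$,
\[
\dot\Theta=\frac\alpha2\,\mu\sum_{k\in F}\int_1^t\epsilon e^{-\epsilon(t-s)}
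\big(\cos\psi_k(s)\sin\psi_k(t)-\sin\psi_k(s)\cos\psi_k(t)\big)\,ds .
\]
The expression in parentheses is $\sin(d_k(t)-d_k(s))$. With $c_F=\alpha\mu|F|/2$, the equation for $M$ becomes
\[
\dot M=-(p+c_F)M+c_F\bar M+r_M,
\]
with a new remainder of size $C(\zeta+Y^2)$. Since $p\ge\zeta^{1/3}$, variation of constants and Lemma \ref{lem:damp} give
\[
\sup|M|\le\frac{c_F}{c_F+\zeta^{1/3}}\sup|M|+C(\zeta+Y^2).
\]
Lemma \ref{lem:core} gives $X\le C(\zeta+Y^2)$. Together these bounds yield $Y\le C\zeta^{-1/3}(\zeta+Y^2)$. For small $\zeta$, the continuity argument shows that
\[
Y(t_1)\le C\zeta^{2/3}.
\]
In particular, the remainder $r$ in Eq.~\eqref{eq:yM} has size $C\zeta$ on $[1,t_1]$.

\emph{Release, $t>t_1$.} We no longer need any control of the pacemaker. Whatever it does, the term \eqref{eq:pin} is at most $2\zeta^{1/3}$. Also $e^{-\epsilon t}\le\zeta$. Let $\tilde p=p$ on $[1,t_1]$ and $\tilde p=0$ afterwards. By Eq.~\eqref{eq:lin}, $y$ satisfies the equation of Lemma \ref{lem:core} for all $t\ge1$, as long as $X\le1$, with a remainder of size $C(\zeta^{1/3}+X^2)$. The lemma and the continuity argument give
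\[
X(t)\le C\zeta^{1/3}\qquad\text{for all }t\ge1 .
\]

By Eq.~\eqref{eq:errors}, the differences $\phi_i-\phi_k$ within $F$ are bounded, and $\|\phi_i-\phi_k-(\xi_i-\xi_k)\|\le C\zeta^{1/3}$ on every window after the first. Since $W_{ik}=0$, Eqs.~\eqref{eq:memory} and \eqref{eq:avg} give
\[
\big|K_{ik}(t)-\alpha(1-e^{-\epsilon t})\cos(\xi_i-\xi_k)\big|\le C\zeta^{1/3}\qquad(t\ge0).
\]
The set $F$ contains all but a fraction $O(\zeta)$ of the band. Taking $\zeta$ small proves Theorem \ref{thm:self}, with $\epsilon_0=h^2/L$ in the original units. \qed

\section{Conclusion}
\label{sec:conclusion}

We have determined how weak the pre-existing synapses of a slowly learning network can be, when their placement is free and the goal is a cluster containing a positive fraction of the oscillators. For every admissible density and any fixed number of learning times, every positive strength suffices and zero strength does not (Theorems \ref{thm:slow} and \ref{thm:bound}). For every $\alpha>\alpha_c$ and every positive strength, there is an admissible density for which the learned cluster is permanent (Theorem \ref{thm:self}). Thus the requirement $K_{ij}(0)>K_c$ of \cite{NE} does not extend from uniform wirings to general ones, even with a smaller constant. Without learning, the same mechanism maintains an initially aligned cluster on an undirected graph with arbitrarily small weights (Theorem \ref{thm:frozen}).

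Several questions remain. Our clusters occupy a fraction of at most order $2^{-L}$ with $L$ very large, far below the bound in Theorem \ref{thm:bound}, and we do not know the best dependence on $\delta$. The wirings used with learning are directed and depend on the initial phases. Finally, we have not proved permanence for Gaussian frequencies. Our method would need a bound, valid for all time, on what the oscillators outside the cluster learn when their own density is close to critical or above it.

\begin{thebibliography}{99}

\bibitem{Kuramoto} Y. Kuramoto, \emph{Chemical Oscillations, Waves, and Turbulence} (Springer, Berlin, 1984).

\bibitem{Strogatz} S. H. Strogatz, Physica D {\bf 143}, 1 (2000).

\bibitem{Seliger} P. Seliger, S. C. Young, and L. S. Tsimring, Phys. Rev. E {\bf 65}, 041906 (2002).

\bibitem{Bronski} J. C. Bronski, Y. He, X. Li, Y. Liu, D. R. Sponseller, and S. Wolbert, \emph{The stability of fixed points for a Kuramoto model with Hebbian interactions}, arXiv:1611.09941.

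\bibitem{Cestnik} R. Cestnik and E. A. Martens, \emph{Continuum limit of the adaptive Kuramoto model}, arXiv:2407.03433.

\bibitem{NE} R. K. Niyogi and L. Q. English, \emph{Learning-rate dependent clustering and self-development in a network of coupled phase oscillators}, arXiv:0908.4220.

\bibitem{Dietert} H. Dietert, J. Math. Pures Appl. {\bf 105}, 451 (2016).

\bibitem{Chiba} H. Chiba and G. S. Medvedev, Discrete Contin. Dyn. Syst. {\bf 39}, 131 (2019).

\bibitem{Brede} M. Brede, Phys. Lett. A {\bf 372}, 2618 (2008).

\bibitem{Skardal} P. S. Skardal, D. Taylor, and J. Sun, Phys. Rev. Lett. {\bf 113}, 144101 (2014).

\bibitem{Ichinomiya} T. Ichinomiya, Phys. Rev. E {\bf 70}, 026116 (2004).

\bibitem{MT} G. Mikaberidze and D. Taylor, \emph{Emergent topology of optimal networks for synchrony}, arXiv:2509.18279.

\bibitem{Cooper} L. N. Cooper, Phys. Rev. {\bf 104}, 1189 (1956).

\bibitem{Bergner} A. Bergner et al., Phys. Rev. E {\bf 85}, 026208 (2012).

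\bibitem{Montgomery} H. L. Montgomery, Bull. Amer. Math. Soc. {\bf 84}, 547 (1978).

\bibitem{SVM} J. A. Sanders, F. Verhulst, and J. Murdock, \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd ed. (Springer, New York, 2007).

\bibitem{MS} R. E. Mirollo and S. H. Strogatz, Physica D {\bf 205}, 249 (2005).

\end{thebibliography}
\end{document}
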